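\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Achievability Proof for the Ranking Region of the Two-Way Multiple Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ponniah and Xie showed that every valid ranking of the nodes gives an achievable decode-forward region for the discrete memoryless two-way multiple-relay channel, with independent inputs and with the two messages visiting the relays in opposite orders. We give a short, self-contained proof of this theorem. The node of rank $r$ is placed at $2^r$ or $-2^r$ on a line along which messages move at unit speed. Each node chooses a point near its own position and uses a sliding window to decode the two messages that cross there. The recursively defined delays, the auxiliary channel and the induction on the number of nodes in the original proof are not needed. The region follows from the chain rule and the fact that a power of two exceeds any sum of distinct smaller powers of two.
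\end{abstract}

\section{Introduction}

In the two-way multiple-relay channel (TWMRC), two terminals exchange messages through a chain of relays, and any node may hear any other. Its study builds on results for the two-way channel \cite{Shannon}, the relay channel \cite{CEG}, one-way chains of relays \cite{XK}, the multiple-access relay channel \cite{SKM}, and two-way channels with one relay \cite{Xie07} or two \cite{PX08}.

There are $M$ nodes with finite alphabets, connected by a memoryless channel
\[
p(y_1,\ldots,y_M\mid x_1,\ldots,x_M).
\]
Nodes $1$ and $M$ are sources with independent uniform messages. The other nodes are relays, whose inputs may depend on their past outputs only. A pair $(R_1,R_M)$ of nonnegative rates is \emph{achievable} if there are codes of at least these rates with which each source recovers the message of the other with arbitrarily small probability of error. We write $X_E:=(X_j:j\in E)$ and $R_S:=\sum_{s\in S}R_s$.

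With two or more relays, the two directions of traffic compete \cite{PX08}. For $M=4$, relay 2 would like to cancel the signal of node 4 before decoding that of node 1, so it needs relay 3 to go first. Relay 3 has the opposite wish. Ponniah and Xie \cite{PX16} settle all such conflicts by ranking the nodes, and they obtain a rate region for each valid ranking. Their proof defines the encoding delays by a recursion, analyzes an auxiliary ``biased'' multiple-access relay channel, and then grows the network one node at a time, starting from the result of \cite{Xie07}. We know of no other proof. Their later theory of flow decomposition \cite{PX18} covers far more general networks, but its main theorem chooses the delays to suit one decoding node, whereas here the same delays must suit every node.

The contribution of this paper is a direct proof of the theorem of \cite{PX16}, for every $M$ and every valid ranking. We read the delays as distances between points on a line. Seen from a suitable point of that line, the two-way network looks like a one-way chain whose nodes are sorted by distance. One decoding rule and one error estimate then serve all the nodes, and the ranking is needed only to compare distances.

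The coding tools are known. Sliding-window decoding comes from \cite{Carleial,XK}, and relay codewords that carry both messages are used in \cite{Xie07,PX16}. Covering a region by varying an offset goes back to \cite{SKM,PX08}, and decoding orders given by ordered partitions of the nodes appear in \cite{YA,PX18}. The short threshold argument that ends our Lemma~\ref{choose} is the idea behind Lemma~1 of \cite{PX16}, applied here to the actual network. Distances order the nodes in \cite{Xie08} too, but they are physical distances, while our line is only a schedule. What we add is the placement (\ref{place}) and the decoding from a chosen point, which together remove the recursion, the auxiliary channel and the induction.

Section~\ref{ranking} recalls the rankings and Section~\ref{main} states the theorem. The proof is in Section~\ref{proofsec}, and Section~\ref{end} closes with some remarks.

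\section{Ranking}
\label{ranking}

As in \cite{PX16}, messages from node $1$ follow the path $(1,2,\ldots,M)$ and messages from node $M$ follow the reverse path. A \emph{ranking} is a permutation $\bar r=(r_1,\ldots,r_M)$ of $1,\ldots,M$. It is \emph{valid} if, for some node $m$ (possibly $1$ or $M$),
\[
r_1>\cdots>r_m<\cdots<r_M .
\]
Let ${\cal V}$ be the set of valid rankings. For a relay $i$, put
\[
\rho_i:=\max(r_{i-1},r_{i+1}).
\]
This is the rank of the node called the reference node of $i$ in \cite{PX16}. Validity has two immediate consequences.
\begin{itemize}
\item[(i)] The highest rank among the nodes $j,j+1,\ldots,k$ belongs to $j$ or to $k$. In particular, $r_i<\rho_i$.
\item[(ii)] If $j<k$ and $r_j>r_k$, then $j<m$.
\end{itemize}

\section{Main Result}
\label{main}

For a non-empty $S\subseteq\{1,M\}$, let $P_i(S)$ consist of the nodes that come before node $i$ on the path of some source in $S$. Thus $P_i(\{1\})=\{j:j<i\}$, $P_i(\{M\})=\{j:j>i\}$, and $P_i(\{1,M\})$ is their union. Given $\bar r\in{\cal V}$ and a relay $i$, put $L(j):=\{k:r_k<r_j\}$ and
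\begin{align*}
A_i(S)&:=\{j\in P_i(S):r_j>\rho_i\},\\
B_i(S)&:=\{j\in P_i(S):r_j\le\rho_i\},\\
\tilde B_i(S)&:=\{j\notin P_i(S):r_j\le\rho_i\}.
\end{align*}
Let ${\cal R}_i(\bar r)$ be the set of rate pairs such that, for all three choices of $S$,
\begin{equation}
\label{region}
R_S<\!\!\sum_{j\in A_i(S)}\!\!I(X_j;Y_i|X_{L(j)})+I(X_{B_i(S)};Y_i|X_{\tilde B_i(S)}).
\end{equation}
For any node $i$, write
\[
C_i:=I(X_{\{j:\,j\ne i\}};Y_i|X_i).
\]
At the sources, ${\cal R}_M(\bar r)$ is defined by $R_1<C_M$, and ${\cal R}_1(\bar r)$ by $R_M<C_1$.

\begin{theorem}[Ponniah and Xie \cite{PX16}]
\label{thm}
Let the mutual informations be computed under any product distribution $p(x_1)\cdots p(x_M)$. Then every rate pair in
\[
\bigcup_{\bar r\in{\cal V}}\ \bigcap_{i=1}^M{\cal R}_i(\bar r)
\]
is achievable.
\end{theorem}

Since the inputs are independent,
\begin{equation}
\label{indep}
I(X_E;Y_i|X_K)=I(X_E;X_K,Y_i)
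\end{equation}
for disjoint $E$ and $K$. In particular, this quantity cannot decrease when nodes outside $E$ are added to $K$.

\section{Proof of Theorem \ref{thm}}
\label{proofsec}

Fix $\bar r\in{\cal V}$ and a pair $(R_1,R_M)$ in $\bigcap_i{\cal R}_i(\bar r)$. Each source $s$ has $B$ independent messages $w_s(1),\ldots,w_s(B)$, uniform on $\{1,\ldots,\lceil2^{TR_s}\rceil\}$. For all other integers $n$, set $w_s(n):=1$; these padding values are known to every node. We use blocks $b=1-D,\ldots,B+D$ of $T$ channel uses each, where $D:=2^{M+2}$.

\subsection{Codebook Generation}

For each node $j$, block $b$ and pair $(u,v)$ of message values, draw a codeword $\bar x_{j,b}(u,v)$ of $T$ i.i.d.\ symbols from $p(x_j)$. The draws are independent, except that a source indexes its codewords by its own message alone: $\bar x_{1,b}(u,v)$ ignores $v$, and $\bar x_{M,b}(u,v)$ ignores $u$.

\subsection{Encoding}

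Give node $j$ the \emph{position}
\begin{equation}
\label{place}
t_j:=\begin{cases}-2^{r_j}&\text{if }j<m,\\ \phantom{-}2^{r_j}&\text{if }j\ge m.\end{cases}
\end{equation}
The positions are even integers, and validity gives $t_1<\cdots<t_M$. In block $b$, node $j$ sends
\begin{equation}
\label{send}
\bar x_{j,b}\bigl(w_1(b-t_j),\,w_M(b+t_j)\bigr),
\end{equation}
where a relay uses its estimates of the two messages. One may picture $w_1(n)$ moving right and $w_M(n)$ moving left at unit speed, both passing the origin at time $n$. Each node sends the messages that are passing it.

\subsection{Decoding and the Analysis of the Probability of Error}

Each node $i$ chooses a \emph{viewpoint}: an integer $z$ that is strictly closer to $t_i$ than to any other position. A source takes $z=t_i$. A relay may take any integer from
\[
z_i^-:=\frac{t_{i-1}+t_i}{2}+1\quad\text{to}\quad z_i^+:=\frac{t_i+t_{i+1}}{2}-1 ,
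\]
a range that contains $t_i$.

Fix $i$ and $z$, and put $d_j:=|t_j-z|$. Note that $t_j<z$ for $j<i$ and $t_j>z$ for $j>i$. Node $i$ groups the messages into the pairs that cross at $z$,
\[
W(n):=\bigl(w_1(n-z),\,w_M(n+z)\bigr).
\]
The two messages in (\ref{send}) belong to $W(b+z-t_j)$ and $W(b-z+t_j)$, respectively. This gives the one property of the schedule that we need.
\begin{itemize}
\item[($*$)] The codeword of node $j$ in block $b$ is determined by the pairs up to $W(b+d_j)$. If $j\ne i$, its index contains exactly one component of $W(b+d_j)$: the first if $j<i$, and the second if $j>i$.
\end{itemize}

Node $i$ decodes the pairs in increasing order of $n$. It does not search over components that it knows in advance, namely padding and, if it is a source, its own messages. By ($*$), the earlier pairs and a candidate for $W(n)$ determine the codewords in block $n-d$ of all nodes $k$ with $d_k\le d$. The candidate \emph{passes} if, for every $d\in\{d_j:j\ne i\}$, these codewords are jointly typical with the output of node $i$ in block $n-d$. Node $i$ outputs the unique candidate that passes, or a default value if there is no unique one. Typicality here means that every subcollection of the sequences has $-\frac1T\log_2(\text{probability})$ within $\epsilon$ of its entropy.

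This rule is causal. The last block examined is $n-\min_{j\ne i}d_j$. By ($*$), node $i$ does not need $W(n)$ before block $n-d_i$, which is later because $t_i$ is the position nearest to $z$. All the blocks examined exist: $|z|\le2^M$ and $d_j\le2^{M+1}$, and only pairs with $1-|z|\le n\le B+|z|$ need decoding.

For $j\ne i$, let $N_j(z)$ be the set of nodes $k\ne j$ with $d_k\le d_j$. Explicitly,
\begin{equation}
\label{near}
N_j(z)=\begin{cases}\{k>j:t_j+t_k\le2z\}&\text{if }j<i,\\ \{k<j:t_j+t_k\ge2z\}&\text{if }j>i.\end{cases}
\end{equation}
Define
\begin{align*}
\alpha_i(z)&:=\sum_{j<i}I(X_j;Y_i|X_{N_j(z)}),\\
\beta_i(z)&:=\sum_{j>i}I(X_j;Y_i|X_{N_j(z)}).
\end{align*}
Call $z$ \emph{good} for a relay $i$ if
\begin{equation}
\label{good}
R_1<\alpha_i(z),\quad R_M<\beta_i(z),\quad R_1+R_M<C_i .
\end{equation}
For node $M$ we require only the first inequality, and for node $1$ only the second.

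We first analyze the \emph{genie-aided system}, in which every node sends (\ref{send}) with the true messages and every decoding step is given the true earlier pairs.

\begin{lemma}
\label{decode}
If $z$ is good for node $i$ and $\epsilon$ is small enough, then in the genie-aided system the probability that node $i$ decodes $W(n)$ wrongly tends to $0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Condition on the messages. The blocks are then independent, because each has its own codebooks. Within a block, the transmitted codewords and the output of node $i$ are i.i.d.\ over time, so the true pair passes with probability tending to $1$.

Take a candidate that is wrong exactly in the components belonging to the sources in $S$. There are at most $2^{TR_S}$ of these. For the test in block $n-d$, put
\[
E:=\{j\in P_i(S):d_j=d\},\quad K:=\{k:d_k\le d\}\setminus E .
\]
By ($*$), the tested codewords of the nodes in $K$ are the transmitted ones. Those of the nodes in $E$ have wrong indices, so they are independent of the transmitted codewords and of the output. There are at most $2^{T(H(X_E,X_K,Y_i)+\epsilon)}$ typical tuples, and each occurs with probability at most $2^{-T(H(X_E)+H(X_K,Y_i)-2\epsilon)}$. By (\ref{indep}), this test succeeds with probability at most
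\[
2^{-T(I(X_E;Y_i|X_K)-3\epsilon)} .
\]
Different values of $d$ use different blocks. The candidate therefore passes with probability at most $2^{-T(J_S-3M\epsilon)}$, where $J_S$ is the sum of $I(X_E;Y_i|X_K)$ over $d$.

Nodes on the same side of $z$ have distinct distances from it. So for $S=\{1\}$, the non-empty sets $E$ are the singletons $\{j\}$ with $j<i$, and then $K=N_j(z)$. Hence $J_{\{1\}}=\alpha_i(z)$, and likewise $J_{\{M\}}=\beta_i(z)$. For $S=\{1,M\}$, the set $E$ holds all nodes at distance $d$ and $K$ holds all nearer nodes, so the chain rule gives $J_S=C_i$. Only $S=\{1\}$ arises at node $M$, and only $S=\{M\}$ at node $1$. Thus $R_S<J_S$ in every case that arises, and the union bound finishes the proof.
\end{proof}

\begin{lemma}
\label{choose}
Every node has a good viewpoint.
\end{lemma}

\begin{proof}
For $i=M$ and $z=t_M$, we have $N_j(z)=\{k:k>j\}$, so $\alpha_M(z)=C_M>R_1$ by the chain rule. Node $1$ is symmetric. From now on, let $i$ be a relay.

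\emph{The sum rate.} Take $S=\{1,M\}$ in (\ref{region}). Since $r_i<\rho_i$, we have $\tilde B_i(S)=\{i\}$. The right side is then the chain rule expansion of $C_i$ that takes $B_i(S)$ first and the nodes of $A_i(S)$ next, in increasing order of rank. So $R_1+R_M<C_i$.

\emph{The two extreme viewpoints.} We claim that
\begin{equation}
\label{ends}
R_1<\alpha_i(z_i^+)\quad\text{and}\quad R_M<\beta_i(z_i^-).
\end{equation}
For $S=\{1\}$, constraint (\ref{region}) reads
\[
R_1<\sum_{j<i}I(X_j;Y_i|X_{K_j}),
\]
where $K_j:=\{k>j:r_k\le\max(r_j,\rho_i)\}$. Indeed, the terms with $j\in B_i(S)$ are the chain rule expansion of the last term of (\ref{region}), in decreasing order of $j$. If instead $j\in A_i(S)$, then $r_j>r_i$, so $j<m$ by (ii). All nodes of lower rank then lie to the right of $j$, and $L(j)=K_j$.

By (\ref{indep}), it suffices to show that $K_j\subseteq N_j(z_i^+)$. As the positions are even, (\ref{near}) reduces this to
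\[
t_j+t_k<t_i+t_{i+1}\qquad(j<i,\ k\in K_j).
\]
This is clear if $k\le i+1$. If $k>i+1$, then $r_k\le\max(r_j,r_{i-1},r_{i+1})$ shows that $k$ does not have the highest rank among $j,\ldots,k$. So $j$ has it, by (i), and $t_j=-2^{r_j}$, by (ii). The ranks $r_k,r_i,r_{i+1}$ are distinct and less than $r_j$, whence
\[
t_k-t_i-t_{i+1}\le2^{r_k}+2^{r_i}+2^{r_{i+1}}<2^{r_j}=-t_j .
\]
This proves the first half of (\ref{ends}). The sign of $t_m$ was not used, so exchanging left and right proves the second half.

\emph{The choice of viewpoint.} Let $z$ be the least viewpoint with $R_1<\alpha_i(z)$, which exists by (\ref{ends}). It remains to check that $R_M<\beta_i(z)$. If $z=z_i^-$, this is (\ref{ends}) again. Otherwise, list the nodes by increasing distance from $z-\frac12$. Node $i$ comes first, and there are no ties, because $t_j+t_k$ is even and $2z-1$ is odd. By (\ref{near}), the nodes listed before $j$ form $N_j(z-1)$ if $j<i$, and $N_j(z)$ if $j>i$. The chain rule along this list gives $\alpha_i(z-1)+\beta_i(z)=C_i$. Since $R_1\ge\alpha_i(z-1)$,
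\[
R_M<C_i-R_1\le C_i-\alpha_i(z-1)=\beta_i(z).\qedhere
\]
\end{proof}

Now let every node use a good viewpoint. Run the actual and genie-aided systems with the same messages, codebooks and channel noise. Because decoding is causal, the two systems coincide until the first decoding error. The actual error probability is therefore at most the sum of the genie-aided error probabilities over all decoding steps. The number of steps does not depend on $T$, so this sum tends to $0$ by Lemma~\ref{decode}, and some fixed codebooks do at least as well as the average.

The resulting rates are at least $R_sB/(B+2D)$. All constraints in Theorem~\ref{thm} are strict, so we may start from a slightly larger rate pair and take $B$ large to reach $(R_1,R_M)$ itself. This proves Theorem~\ref{thm}.\hfill$\square$

\begin{example}
Let $M=4$ and $\bar r=(4,2,1,3)$, so that the positions are $-16,-4,2,8$. As the viewpoint of relay 2 moves from $-9$ to $-2$, the order of the nodes by distance changes from $(2,1,3,4)$ to $(2,3,4,1)$. Hence
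\begin{align*}
\alpha_2(-2)&=I(X_1;Y_2|X_2X_3X_4),\\
\beta_2(-9)&=I(X_3X_4;Y_2|X_1X_2).
\end{align*}
As the viewpoint of relay 3 moves from $0$ to $4$, the order changes from $(3,2,4,1)$ to $(3,4,2,1)$. Hence
\begin{align*}
\alpha_3(4)&=I(X_1X_2;Y_3|X_3X_4),\\
\beta_3(0)&=I(X_4;Y_3|X_2X_3).
\end{align*}
These are the four single-rate bounds in (\ref{region}). Node 1 is always the farthest node for relay 3, which must therefore treat it as noise when using the signal of node 4. The conflict described in the introduction is settled in favor of relay 2.
\end{example}

\section{Concluding Remarks}
\label{end}

The ranking was used only to choose the positions and to derive (\ref{ends}) and the sum-rate bound from (\ref{region}). The rest of the argument applies to any even integers $t_1<\cdots<t_M$, with $D:=4\max_j|t_j|$. For any such positions and any product distribution, it shows that a rate pair is achievable if $R_1<C_M$, $R_M<C_1$, and every relay $i$ satisfies (\ref{ends}) and $R_1+R_M<C_i$. We have not determined whether other positions can enlarge the region of Theorem~\ref{thm}, and we make no claim about a converse or about other choices of paths.

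\end{document}
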